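\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\bC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
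\newcommand{\hn}[1]{\lVert #1\rVert_{\cH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}

\title{One Measurement for Every Norm:\\Local Minimax Quantum Tomography\\Above the Trace-Distance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Li determined the minimax trace-distance risk for a $d$-dimensional state promised to lie within trace distance $R$ of a known state $\rho$. The risk drops well below $R$ once the number of copies exceeds a multiple of $n_*=[d(\Tr\sqrt\rho)^2+d^2R]/R^2$. We ask how much can be gained by choosing a different loss and tailoring the collective measurement to it. For every $n\ge n_*$ and every seminorm loss, the gain is at most a universal constant. The minimax risk is
\[
 \Theta\!\left(\frac{w(\rho)+\sqrt R\,\max_\tau w(\tau)}{\sqrt n}\right),
\]
where $w(\tau)$ is the mean seminorm of the Gaussian matrix whose covariance is the quantum variance in the state $\tau$. The debiased purification/Hayashi estimator attains this rate without knowing the loss or the ball. We also determine the confidence radius at failure probability $\delta\le1/3$ when $n\ge n_*+\log(1/\delta)/R^2$. As $n\to\infty$ with the other parameters fixed, the largest possible gain over that estimator is exactly $\sqrt2$. The threshold is necessary on balls with $(\Tr\sqrt\rho)^2\le dR$, which include the whole state space: for $1/R\ll n\ll n_*$, every measurement loses an unbounded factor for some loss. The converse rests on a sharp inequality showing that a Gaussian density reweighted by squared moduli of holomorphic polynomials dominates a Gaussian of half the variance in the convex order.
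\end{abstract}
\noindent\textbf{Index terms:} Quantum state tomography, shadow tomography, local minimax estimation, convex order, stochastic localization.

\section{Introduction}\label{sec:intro}

Consider a source whose output $\sigma$ is known to satisfy $T(\sigma,\rho)\le R$, where $\rho$ is a given state in dimension $d$ and $T(\sigma,\rho)=\frac12\norm{\sigma-\rho}_1$. Li~\cite[Theorem 2.1]{Li} proved that the minimax trace-distance risk from $n$ copies is of order $\min\{R,\sqrt{\Gamma/n}\}$, where
\begin{equation}\label{eq:Gamma}
 \Gamma=dS(\rho)^2+d^2R,\qquad S(\rho)=\Tr\sqrt\rho .
\end{equation}
The two regimes meet at $n_*=\Gamma/R^2$. Above this threshold the optimal rate is attained by a measurement that ignores the ball, namely random purification followed by Hayashi's covariant measurement~\cite{TWZ,PSTW,Hayashi}.

An experimenter often needs less than a trace-distance reconstruction. The goal may be a list of expectation values, a collection of marginals, the matrix entries in one basis, or the statistics of a restricted class of measurements. Each of these goals measures error by a seminorm. It is natural to expect that a measurement designed for the seminorm will outperform one designed for the whole state. We determine how large this improvement can be.

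For $n\ge n_*$, it is bounded by a numerical constant. Let $Z_\sigma$ be the centered Gaussian Hermitian matrix with
\begin{equation}\label{eq:Z}
 \E(\Tr HZ_\sigma)^2=\Var_\sigma H:=\Tr\sigma H^2-(\Tr\sigma H)^2
 \quad\text{for all Hermitian }H,
\end{equation}
and let $w(\sigma)$ be its expected seminorm. Theorem~\ref{thm:main} shows that, for every seminorm, the role of $\sqrt\Gamma$ is taken by $w(\rho)+\sqrt R\max_\tau w(\tau)$, and that one estimator attains all these rates. Theorem~\ref{thm:asymptotic} gives the sharp limit $\sqrt2$ on the large-sample gain. Theorem~\ref{thm:below} shows that, when the radius term dominates~\eqref{eq:Gamma}, no measurement has this universal property for $1/R\ll n\ll n_*$.

Our main contribution is the converse. It makes no symmetry assumption on the loss and gives away no logarithmic factor. We choose a prior under which the posterior after any measurement is exactly a Gaussian times a sum of squared moduli of holomorphic polynomials. We then prove that every such law is more dispersed than a fixed Gaussian, as judged by every convex Lipschitz function. The estimator is due to Pelecanos \emph{et al.}~\cite{PSTW}, building on~\cite{GPS}. Our analysis of it starts from Li's representation of the measurement outcome.

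Section~\ref{sec:model} contains the statements and their relation to earlier work, and Section~\ref{sec:facts} the preliminary estimates. Sections~\ref{sec:convex} and~\ref{sec:lower} prove the converse. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:confidence} treats confidence and asymptotic constants. Section~\ref{sec:below} concerns sample sizes below the threshold.

\section{Problem setting and main results}\label{sec:model}

\subsection{Statistical experiment and loss}

Throughout, $d\ge2$, $0<R\le1$, and $\cB_R(\rho)$ is the set of states within trace distance $R$ of $\rho$. A nonempty compact family $\cH$ of Hermitian matrices defines
\[
 \hn X=\max_{H\in\cH}|\Tr HX|.
\]
By duality, every seminorm on the traceless Hermitian matrices has this form.

A procedure measures $\sigma^{\otimes n}$ with an arbitrary POVM and returns a Hermitian matrix $\widehat\sigma$ of trace one. It may be randomized and may depend on $\cH$, $\rho$, $R$, and the confidence level. Replacing the output by a nearest state at most doubles the loss, so requiring positivity changes only constants. Put
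\[
 \cR_n=\inf_{\widehat\sigma}\sup_{\sigma\in\cB_R(\rho)}\E_\sigma\hn{\widehat\sigma-\sigma}.
\]
Let $\cQ_n(\delta)$ be the infimum of the radii $u$ for which some procedure satisfies $\Prb_\sigma\{\hn{\widehat\sigma-\sigma}>u\}\le\delta$ on the whole ball. Let $N(\varepsilon,\delta)$ be the least number of copies with which this is possible for $u=\varepsilon$.

With $Z_\sigma$ as in~\eqref{eq:Z}, define
\begin{equation}\label{eq:WV}
\begin{aligned}
 w(\sigma)&=\E\hn{Z_\sigma},& w_*&=\max_\tau w(\tau),& W&=w(\rho)+\sqrt R\,w_*,\\
 v(\sigma)&=\max_{H\in\cH}\sqrt{\Var_\sigma H},\quad& v_*&=\max_\tau v(\tau),\quad& V&=v(\rho)+\sqrt R\,v_*,
\end{aligned}
\end{equation}
where $\tau$ ranges over all states. We also write
\[
 \ell=\log(1/\delta),\qquad n_*=\Gamma/R^2,\qquad n_\delta=(\Gamma+\ell)/R^2 .
\]
Note that $n_*\ge d^2/R$ and $n_\delta\ge(d^2+\ell)/R$. The constants $c,C$ and those implicit in $\asymp$ are universal. In particular, they do not depend on $\cH$.

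The purification/Hayashi measurement depends only on $d$ and $n$. It returns a $d\times d$ matrix $Y$ whose law is recalled in Section~\ref{sec:upper}. The debiased estimator of~\cite{PSTW} and its worst-case risk are
\begin{equation}\label{eq:estimator}
 \widetilde\sigma=\frac{n+d^2}{n}YY^\dagger-\frac dnI,
 \qquad
 \widetilde\cR_n=\sup_{\sigma\in\cB_R(\rho)}\E_\sigma\hn{\widetilde\sigma-\sigma}.
\end{equation}

\begin{theorem}[Local minimax risk for every seminorm]\label{thm:main}
For every $d,\rho,R,\cH$ and every integer $n\ge n_*$,
\begin{equation}\label{eq:main}
 10^{-4}\frac W{\sqrt n}\le\cR_n\le\widetilde\cR_n\le7\frac W{\sqrt n}.
\end{equation}
If $0<\delta\le1/3$ and $n\ge n_\delta$, then
\begin{equation}\label{eq:mainconf}
 \cQ_n(\delta)\asymp\frac{W+V\sqrt{\log(1/\delta)}}{\sqrt n},
\end{equation}
and the upper bound is again attained by $\widetilde\sigma$.
\end{theorem}

\begin{corollary}[Copy complexity at high accuracy]\label{cor:copy}
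There is a universal $c_0>0$ such that, for $0<\delta\le1/3$ and $0<\varepsilon\le c_0(W+V\sqrt\ell)/\sqrt{n_\delta}$,
\[
 N(\varepsilon,\delta)\asymp\frac{W^2+V^2\log(1/\delta)}{\varepsilon^2}.
\]
On the whole state space, $N(\varepsilon,\delta)\asymp(w_*^2+v_*^2\ell)/\varepsilon^2$ whenever $0<\varepsilon\le c_0w_*/(2d)$.
\end{corollary}

The constants in~\eqref{eq:main} have not been optimized. In the large-sample limit we obtain the best possible ones.

\begin{theorem}[Sharp asymptotic constants]\label{thm:asymptotic}
Fix $d,\rho,R,\cH$ and let $\overline w=\max_{\sigma\in\cB_R(\rho)}w(\sigma)$. Then
\[
 \liminf_{n\to\infty}\sqrt n\,\cR_n\ge\overline w,
 \qquad
 \lim_{n\to\infty}\sqrt n\,\widetilde\cR_n=\sqrt2\,\overline w .
\]
Both extremes occur. If $\cH$ consists of one observable, then $\sqrt n\,\cR_n\to\overline w$. If $d=2$, $\rho=\operatorname{diag}(1,0)$, and $\hn X=|X_{21}|$, then $\sqrt n\,\cR_n\to\sqrt2\,\overline w$.
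\end{theorem}

\begin{theorem}[No universal measurement below the threshold]\label{thm:below}
Let $d\ge3$, $S(\rho)^2\le dR$, and $1/R\le n\le d^2/R$. For every POVM on $n$ copies there is a projector $\Pi$ with the following property. Every estimator of $\Tr\Pi\sigma$ computed from the outcome of that POVM has worst-case expected error on $\cB_R(\rho)$ at least
\[
 c\min\left\{(nR)^{1/2},\Big(\frac{d^2}{nR}\Big)^{1/4}\right\}\sqrt{\frac Rn},
\]
whereas measuring $\Pi$ on each copy gives expected error at most $\sqrt{3R/n}$ on the whole ball.
\end{theorem}

\begin{remark}[The range of sample sizes]\label{rem:range}
For the trace distance, comparing~\eqref{eq:main} with Li's theorem at large $n$ gives $W\asymp\sqrt\Gamma$. Returning $\rho$ then has risk at most $R\asymp\sqrt{n/n_*}\,W/\sqrt n$. Thus, on every ball, the formula~\eqref{eq:main} fails for some norm when $n\ll n_*$. If $S(\rho)^2\le dR$, then $n_*\asymp d^2/R$, and Theorem~\ref{thm:below} gives the stronger conclusion that no single measurement is optimal up to a constant for all losses when $1/R\ll n\ll n_*$. We do not prove this stronger conclusion for other balls.
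\end{remark}

\subsection{Consequences and representative losses}

For $n\ge n_*$, Theorem~\ref{thm:main} reduces an optimization over collective measurements to the evaluation of Gaussian means. In the following examples, matrix entries refer to an eigenbasis of $\rho$.

\begin{center}
\begin{tabular}{P{.5\linewidth}P{.42\linewidth}}
\toprule
Loss & Order of $n\cR_n^2$ for $n\ge n_*$\\
\midrule
Trace distance & $dS(\rho)^2+d^2R$\\
One observable $H$ & $\Var_\rho H+R(\lambda_{\max}(H)-\lambda_{\min}(H))^2$\\
Largest entry in modulus & $(\norm\rho_{\mathrm{op}}+R)\log d$\\
Sum of the moduli of the entries & $d^2S(\rho)^2+d^3R$\\
Any $M\ge2$ distinct nonidentity Pauli strings, at $\rho=I/d$ & $\log M$\\
\bottomrule
\end{tabular}
\end{center}

For one observable, $w=\sqrt{2/\pi}\,v$. For the entrywise losses, $\E|(Z_\sigma)_{ij}|^2\le(\sigma_{ii}+\sigma_{jj})/2$ in every basis. In an eigenbasis of $\sigma$, the entries above the diagonal are independent and attain this bound. For Pauli strings all variances are at most one, and at $I/d$ the variables $\Tr HZ_\sigma$ are independent standard Gaussians.

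With $R=1$, Corollary~\ref{cor:copy} gives the high-accuracy copy complexity of shadow tomography~\cite{Aaronson} for each individual family of observables, finite or infinite. Once $n\ge2d^2$, knowing the family before measuring reduces the worst-case risk by at most a constant factor.

\subsection{Comparison with existing guarantees}

Table~\ref{tab:prior} lists the closest results. We know of no earlier converse that matches an upper bound within a universal constant for all seminorms, even as $n\to\infty$.

\begin{table}[htbp]
\centering\small
\caption{The closest earlier results and the present ones.}\label{tab:prior}
\begin{tabular}{P{.25\linewidth}P{.25\linewidth}P{.41\linewidth}}
\toprule
Work & Loss & Guarantee\\
\midrule
Li~\cite{Li} & Trace distance & Matching bounds on every ball, for all $n$.\\
Multiparameter estimation~\cite{Holevo,Carollo,TAD} & Quadratic forms & The asymptotic optimum is between one and two times the Helstrom bound.\\
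High-precision shadows~\cite{CLLshadow,PSW,PSTW} & Maximum over $M$ observables of norm at most one & $O(\log M/\varepsilon^2)$ copies at small $\varepsilon$; no matching converse for each family.\\
Chen, Gong, and Zhou~\cite{CGZ} & $\ell_p$ error on a given list & High-precision characterization up to logarithms, for few-copy measurements.\\
Present work & Every seminorm & Matching bounds on every ball for $n\ge n_*$, and the sharp asymptotic factor $\sqrt2$.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Quadratic and asymptotic theory.}
The covariance~\eqref{eq:Z} is the Helstrom bound for the expectation values of $\sigma$. Theorem~\ref{thm:asymptotic} therefore extends the factor-two comparison of~\cite{Carollo,TAD}, in the full state model, from mean squared errors to arbitrary seminorms. Zhou~\cite{Zhou} connects the quadratic bounds to random purification. Quantum local asymptotic normality~\cite{KG} reduces regular models of fixed dimension to quantum Gaussian ones, where the optimization for a general loss still has to be solved. Our proof uses no limit experiment.

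\paragraph{Antecedents of the converse.}
Moving the center within the ball and perturbing its square root are steps taken from~\cite{Li}. Convex comparisons with a Gaussian are classical under assumptions on the full real Hessian of the log-density~\cite{Caffarelli,Harge}. Here only its complex Hessian is controlled. The nearest result is the correlation inequality of Barthe and Cordero-Erausquin~\cite{BC} for plurisubharmonic functions, which requires one function to be invariant under multiplication by a phase. A general loss has no such symmetry. De Philippis and Shenfeld~\cite{DS} obtain majorization of densities for log-subharmonic measures, which is a different order from the one needed here. We use Eldan's stochastic localization~\cite{Eldan,LV} with a control adapted to the complex structure, followed by a standard comparison of diffusions~\cite{Hajek}.

\paragraph{Upper bounds and the threshold.}
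The moments of $\widetilde\sigma$ and its concentration for each observable appear in~\cite{PSTW,PSTW2}. Li derives trace-distance bounds from them and from an exact outcome law. We add a decoupling argument that works in any seminorm. At $R=1$, Theorem~\ref{thm:below} corresponds to the scale $d^{2/3}/\varepsilon^{4/3}$ in the classical-shadow upper bound of Pelecanos, Spilecki, and Wright~\cite{PSW}. Grier, Pashayan, and Schaeffer~\cite{GPS} proved lower bounds for observable-independent measurements on pure states. The $n^{3/2}$ information scale behind Theorem~\ref{thm:below} is familiar from bounded-batch tomography~\cite{CLLtradeoff,KLMR,NZ}.

\subsection{Proof strategy}

A covariance bound alone cannot give Theorem~\ref{thm:main}. Independent signs and independent standard Gaussians have the same covariance, but their expected maxima over $M$ coordinates differ by a factor of order $\sqrt{\log M}$. Nor can one transfer an arbitrary packing from the classical Gaussian model. A basis measurement identifies each of the states $\cos\theta\,e_1+\sin\theta\,e_j$, $2\le j\le d$, from $O(\theta^{-2})$ copies, while the Gaussian analogue needs order $\theta^{-2}\log d$.

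We use instead the polynomial structure of the likelihood. Parametrize purifications by $(A+z)/\sqrt{1+\norm z^2}$ with $z\perp A$. The likelihood of any outcome is $(1+\norm z^2)^{-n}$ times a sum of squared moduli of polynomials in $z$. A prior proportional to $(1+\norm z^2)^ne^{-m\norm z^2}$ cancels the denominator exactly. The logarithm of the polynomial factor is plurisubharmonic, so it cannot make the posterior narrower in both of two conjugate directions. We reveal $z$ gradually, observing narrow directions more strongly than their conjugates. The conditional mean then diffuses at a guaranteed rate in every real direction, which gives the convex comparison.

In both the converse and the upper bound, the remaining error is a centered quadratic term. After decoupling, it is a linear term at another, random state. Its mean is therefore $O(dw_*/n)$ in every seminorm, and the radius part of $W$ absorbs it when $n\ge d^2/R$.

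\section{Preliminaries}\label{sec:facts}

\subsection{Gaussian means over the ball}

For a random matrix $X$ and $p\ge1$, write $[X]_p=(\E\hn X^p)^{1/p}$. If $Z,Z'$ are centered Gaussian and the covariance of $Z$ is at most that of $Z'$, then $Z'$ has the law of $Z$ plus an independent centered Gaussian. Jensen's inequality gives $[Z]_p\le[Z']_p$. We call this \emph{covariance comparison}.

As a function of standard Gaussian coordinates, $\hn{Z_\sigma}$ is $v(\sigma)$-Lipschitz. Testing a single observable, applying the Gaussian Poincar\'e inequality, and applying Gaussian concentration~\cite{Ledoux} give, respectively,
\begin{equation}\label{eq:gauss}
 v\le\sqrt{\pi/2}\,w,\qquad [Z_\sigma]_2^2\le w^2+v^2\le3w^2,\qquad [Z_\sigma]_p\le w+C\sqrt p\,v,
\end{equation}
where $w=w(\sigma)$ and $v=v(\sigma)$.

For $0\le\theta\le1$, expansion gives
\begin{equation}\label{eq:mixture}
 \Var_{(1-\theta)\sigma+\theta\tau}H
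 =(1-\theta)\Var_\sigma H+\theta\Var_\tau H+\theta(1-\theta)\bigl(\Tr(\sigma-\tau)H\bigr)^2 .
\end{equation}
Taking $\theta=1/2$, we obtain, for all states $\sigma,\tau$,
\begin{equation}\label{eq:midpoint}
 \Tr\tau\bigl(H-(\Tr\sigma H)I\bigr)^2\le4\Var_{(\sigma+\tau)/2}H,
 \qquad \hn{\sigma-\tau}\le2v_*\le3w_* .
\end{equation}

\begin{lemma}[Variation over the ball]\label{lem:ball}
Every $\sigma\in\cB_R(\rho)$ satisfies $w(\sigma)\le w(\rho)+2\sqrt R\,w_*$. There is $\sigma_0\in\cB_{R/2}(\rho)$ with
\[
 w(\sigma_0)\ge\frac{\max\{w(\rho),\sqrt R\,w_*\}}{\sqrt2}\ge\frac W{2\sqrt2},
 \qquad dS(\sigma_0)^2\le2\Gamma .
\]
Both statements also hold with $v,v_*,V$ in place of $w,w_*,W$.
\end{lemma}
\begin{proof}
The positive part of $\sigma-\rho$ has trace at most $R$, so $\sigma\preceq\rho+R\tau$ for some state $\tau$. By~\eqref{eq:midpoint},
\[
 \Var_\sigma H\le\Tr\sigma\bigl(H-(\Tr\rho H)I\bigr)^2
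 \le\Var_\rho H+4R\Var_{(\rho+\tau)/2}H .
\]
Covariance comparison and the triangle inequality prove the first claim.

For the second, let $\tau$ attain $w_*$ and put $\sigma_0=(1-R/2)\rho+(R/2)\tau$. By~\eqref{eq:mixture}, the covariance of $Z_{\sigma_0}$ dominates those of $Z_\rho/\sqrt2$ and $\sqrt{R/2}\,Z_\tau$. Subadditivity of $\Tr\sqrt{\cdot}$ on positive matrices~\cite{Bhatia} gives $S(\sigma_0)\le S(\rho)+\sqrt{dR}$. The same variance inequalities prove the statements for $v$.
\end{proof}

\subsection{Linear and quadratic perturbations of a purification}

Let $A$ be a $d\times d$ matrix with $AA^\dagger=\sigma$. Its Hilbert--Schmidt orthogonal complement $A^\perp$ has complex dimension $D=d^2-1$. For $z\in A^\perp$, define the traceless Hermitian matrices
\[
 L_A(z)=Az^\dagger+zA^\dagger,\qquad Q_A(z)=zz^\dagger-\norm z_{\HS}^2\,\sigma .
\]
Let $G$ be standard complex Gaussian on $A^\perp$, so that each real coordinate has variance $1/2$. The variable $\Tr HL_A(G)=2\re\ip{HA}{G}$ has variance $2\Var_\sigma H$. Hence
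\begin{equation}\label{eq:linear}
 L_A(G)\ \text{has the law of}\ \sqrt2\,Z_\sigma .
\end{equation}

\begin{lemma}[The centered quadratic term]\label{lem:quadratic}
For $p\ge1$,
\[
 [Q_A(G)-\E Q_A(G)]_p\le\sqrt8\,\bigl(\E\norm G_{\HS}^p\bigr)^{1/p}\max_\tau[Z_\tau]_p .
\]
For $p=1$, the right side is at most $3dw_*$.
\end{lemma}
\begin{proof}
Let $G'$ be an independent copy of $G$. By Jensen's inequality it suffices to bound $[Q_A(G)-Q_A(G')]_p$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are again independent copies of $G$. With $H_0=H-(\Tr\sigma H)I$,
\[
 \Tr H\bigl(Q_A(G)-Q_A(G')\bigr)=2\re\ip{H_0G_+}{G_-}.
\]
Condition on $G_+$ and put $\tau=G_+G_+^\dagger/\norm{G_+}_{\HS}^2$. The difference $Q_A(G)-Q_A(G')$ is then centered Gaussian. By~\eqref{eq:midpoint}, the displayed variable has variance at most
\[
 2\norm{G_+}_{\HS}^2\Tr\tau H_0^2\le8\norm{G_+}_{\HS}^2\Var_{(\sigma+\tau)/2}H .
\]
Apply covariance comparison and average over $G_+$. The last assertion follows from $\E\norm G_{\HS}\le d$.
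\end{proof}

\section{A sharp convex-order inequality for holomorphic weights}\label{sec:convex}

In this section $D\ge1$ is arbitrary. We identify $\bC^D$ with $\mathbb R^{2D}$ and write $|\cdot|$ for the Euclidean norm.

\begin{theorem}[Convex domination]\label{thm:convex}
Let $P=\sum_j|F_j|^2\not\equiv0$ be a finite sum, where the $F_j$ are holomorphic polynomials on $\bC^D$. Let $\xi$ have density proportional to $P(x)e^{-|x|^2}$, and let $G$ have density proportional to $e^{-|x|^2}$. Every convex Lipschitz function $f:\mathbb R^{2D}\to\mathbb R$ satisfies
\begin{equation}\label{eq:convex}
 \E f(\xi)\ge\E f\bigl(\E\xi+G/\sqrt2\bigr).
\end{equation}
\end{theorem}

The laws in the theorem are the Husimi distributions of states with bounded photon number. The factor $1/\sqrt2$ cannot be increased. For $D=1$ and $0<\kappa<1$, the weight $|e^{-\kappa x^2/2}|^2$ makes $\re\xi$ Gaussian with variance $1/(2+2\kappa)$, which tends to $1/4$ as $\kappa\uparrow1$. The Taylor polynomials of $e^{-\kappa x^2/2}$ approximate this law together with its moments.

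By replacing $P$ with $P+\epsilon$ and letting $\epsilon\downarrow0$ at the end, we may assume that $\inf P>0$. Denote the law of $\xi$ by $\mu$.

\subsection{An uncertainty relation for Gaussian tilts}

Let $J$ be the real matrix of multiplication by $i$. For a real symmetric matrix $M$, put
\[
 M^{\bC}=\tfrac12(M+J^TMJ).
\]
This linear map fixes $I$, preserves order, and is idempotent. If $M\succeq0$, then $M\preceq2M^{\bC}$.

For $y\in\mathbb R^{2D}$ and symmetric $B\succ-2I$, let
\[
 \mu_{y,B}(dx)\propto\exp\bigl(y^Tx-\tfrac12x^TBx\bigr)\mu(dx).
\]
Its mean $a(y,B)$ and its positive definite covariance $\Sigma(y,B)$ are smooth functions of $(y,B)$.

\begin{lemma}\label{lem:uncertainty}
For all such $y$ and $B$, we have $\bigl(\Sigma(y,B)^{-1}\bigr)^{\bC}\preceq2I+B^{\bC}$.
\end{lemma}
\begin{proof}
The density of $\mu_{y,B}$ is proportional to $e^{-\phi}$, where
\[
 \phi(x)=|x|^2+\tfrac12x^TBx-y^Tx-\log P(x).
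\]
The derivatives of $\phi$ grow at most polynomially and the density has Gaussian decay. Integration by parts under $\mu_{y,B}$ therefore gives
\[
 \E\bigl[\nabla\phi\,(x-a)^T\bigr]=I,\qquad
 \E\bigl[\nabla\phi\,\nabla\phi^T\bigr]=\E\nabla^2\phi .
\]
The second-moment matrix of $\nabla\phi-\Sigma^{-1}(x-a)$ thus equals $\E\nabla^2\phi-\Sigma^{-1}$, so $\Sigma^{-1}\preceq\E\nabla^2\phi$.

The function $\log\sum_j|F_j|^2$ is subharmonic on every complex line. This says precisely that $(\nabla^2\log P)^{\bC}\succeq0$. Hence $(\nabla^2\phi)^{\bC}\preceq2I+B^{\bC}$, which proves the claim.
\end{proof}

\subsection{Localize with a prescribed complex part}

Define
\begin{equation}\label{eq:control}
 \Lambda(t,y,B)=\Sigma^{-1}+2e^tI-(\Sigma^{-1})^{\bC},\qquad \Sigma=\Sigma(y,B).
\end{equation}
The first term is Eldan's control~\cite{Eldan}. The other two ensure that $\Lambda^{\bC}=2e^tI$ identically. On the closed set
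\[
 \mathcal K=\{(t,y,B):t\ge0,\ B\succeq0,\ B^{\bC}=2(e^t-1)I\},
\]
Lemma~\ref{lem:uncertainty} gives $(\Sigma^{-1})^{\bC}\preceq2e^tI$. Consequently,
\begin{equation}\label{eq:sandwich}
 0\prec\Sigma^{-1}\preceq\Lambda\preceq2\Lambda^{\bC}=4e^tI\qquad\text{on }\mathcal K .
\end{equation}

Let $\mathsf W$ be a standard Brownian motion in $\mathbb R^{2D}$. Starting from $y_0=0$ and $B_0=0$, solve
\begin{equation}\label{eq:sde}
 dy_t=\Lambda_ta_t\,dt+\Lambda_t^{1/2}d\mathsf W_t,\qquad dB_t=\Lambda_t\,dt .
\end{equation}
Here $a_t,\Sigma_t,\Lambda_t$, and $\mu_t$ are evaluated at $(t,y_t,B_t)$. The coefficients are smooth on the open set where $B\succ-2I$ and $\Lambda\succ0$, which contains $\mathcal K$. A solution therefore exists up to a maximal lifetime. It stays in $\mathcal K$, because $\Lambda_t\succ0$ and $\Lambda_t^{\bC}=2e^tI$.

For $g$ of polynomial growth, let $N_t(g)=\int g(x)\exp(y_t^Tx-\frac12x^TB_tx)\,\mu(dx)$. In It\^o's formula for $N_t(g)$, the second-order term cancels the term in $dB_t$, leaving $dN_t(g)=N_t(xg)^Tdy_t$. The quotient $\mu_t(g)=N_t(g)/N_t(1)$ then satisfies
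\begin{equation}\label{eq:filter}
 d\mu_t(g)=\Cov_{\mu_t}(x,g)^T(dy_t-\Lambda_ta_t\,dt)
 =\Cov_{\mu_t}(x,g)^T\Lambda_t^{1/2}d\mathsf W_t .
\end{equation}

In particular, $\mu_t(|x|^2)$ is a nonnegative local martingale, so its paths are almost surely bounded. The same is then true of $a_t$. By~\eqref{eq:sandwich} and~\eqref{eq:sde}, neither $y_t$ nor $B_t$ can blow up in finite time. Since $\mathcal K$ is closed, the lifetime is infinite.

For every bounded stopping time $\vartheta$, we have $\E\mu_\vartheta(g)^2\le\E\mu_\vartheta(g^2)\le\mu(g^2)$. Each $\mu_t(g)$ is therefore a true martingale bounded in $L^2$. Taking $g=x$ in~\eqref{eq:filter} gives $da_t=\Sigma_t\Lambda_t^{1/2}d\mathsf W_t$. By~\eqref{eq:sandwich}, the diffusion matrix of $a_t$ satisfies
\begin{equation}\label{eq:diffusion}
 \Sigma_t\Lambda_t\Sigma_t\succeq\Sigma_t\succeq\tfrac14e^{-t}I .
\end{equation}

\subsection{Compare the mean with a Gaussian martingale}

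Let $\gamma$ be standard Gaussian in $\mathbb R^{2D}$ and put $u(t,x)=\E f(x+\frac12e^{-t/2}\gamma)$. This function is smooth, is convex in $x$, has bounded gradient in $x$, and solves $\partial_tu=-\frac18e^{-t}\Delta u$. The drift of $u(t,a_t)$ is thus
\[
 \tfrac12\Tr\Bigl[\bigl(\Sigma_t\Lambda_t\Sigma_t-\tfrac14e^{-t}I\bigr)\nabla^2u(t,a_t)\Bigr],
\]
which is nonnegative by~\eqref{eq:diffusion}. The stochastic integral $\int\nabla u^Tda_t$ has mean zero, since $\nabla u$ is bounded and $a_t$ is bounded in $L^2$. It follows that
\[
 u(0,a_0)\le\E u(t,a_t)\le\E f(a_t)+\operatorname{Lip}(f)\sqrt D\,e^{-t/2}.
\]
Jensen's inequality gives $\E f(a_t)\le\E\mu_t(f)=\E f(\xi)$. Finally, $a_0=\E\xi$, and $\gamma/2$ has the law of $G/\sqrt2$. Letting $t\to\infty$ proves Theorem~\ref{thm:convex}.\qed

\section{A uniform lower bound from a tilted prior}\label{sec:lower}

\subsection{Cancel the normalization of the likelihood}

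Fix a state $\sigma$, put $A=\sqrt\sigma$, and write $w=w(\sigma)$ and $D=d^2-1$. Let $k>0$ and $m=n+k$. For $z\in A^\perp$, define
\begin{equation}\label{eq:prior}
 s=\norm z_{\HS}^2,\qquad
 \sigma_z=\frac{(A+z)(A+z)^\dagger}{1+s},\qquad
 \pi(dz)\propto(1+s)^ne^{-ms}\,dz .
\end{equation}
Draw $z$ from $\pi$ and apply any procedure to $\sigma_z^{\otimes n}$. In this section, probabilities refer to the joint law of $z$ and the outcome.

A POVM in finite dimension has a positive semidefinite density $M_o$ with respect to its trace measure. The likelihood of the outcome $o$ is
\[
 \Tr M_o\sigma_z^{\otimes n}=(1+s)^{-n}\bigl\|M_o^{1/2}(A+z)^{\otimes n}\bigr\|_{\HS}^2 .
\]
The entries of the matrix on the right are holomorphic polynomials in $z$. For almost every outcome, the posterior law of $\sqrt m\,z$ is therefore of the form in Theorem~\ref{thm:convex}.

Let $\widehat x$ be any traceless Hermitian matrix computed from the outcome. Apply the theorem conditionally to $f(\xi)=\hn{\widehat x-L_A(\xi)/\sqrt m}$. By convexity, translating a symmetric random matrix cannot reduce its expected seminorm. Using~\eqref{eq:linear}, we conclude that
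\begin{equation}\label{eq:bayes}
 \E\hn{\widehat x-L_A(z)}\ge\frac{\E\hn{L_A(G)}}{\sqrt{2m}}=\frac w{\sqrt{n+k}} .
\end{equation}
It remains to pass from $L_A(z)$ to $\sigma_z$ and to discard the prior mass outside the ball.

\subsection{Moments of the prior}

Under $\pi$, we have $z=\sqrt s\,U$, where $U$ is uniform on the unit sphere of $A^\perp$ and independent of $s$. The density of $s$ is proportional to $s^{D-1}(1+s)^ne^{-ms}$. Put $\varphi(s)=ms-ns/(1+s)$, so that $\varphi(0)=0$ and $\varphi'\ge k$. For a polynomial $h$, integration by parts gives
\[
 \E[sh'(s)]=\E[h(s)(\varphi(s)-D)].
\]
With $h=1$ we get $D=\E\varphi(s)\ge k\E s$. With $h(s)=s$ we get $\E s=\Cov(s,\varphi(s))\ge k\Var s$. Hence
\begin{equation}\label{eq:radial}
 \E s\le\frac Dk,\qquad\Var s\le\frac D{k^2},\qquad\E s^2\le\frac{d^4}{k^2}.
\end{equation}
The Gaussian $G$ has the same direction law as $z$, an independent length, and $\E\norm G_{\HS}^2=D$. Thus~\eqref{eq:gauss} and~\eqref{eq:linear} imply
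\begin{equation}\label{eq:priorlinear}
 \E\hn{L_A(z)}^2=\frac{\E s}D\,\E\hn{L_A(G)}^2\le\frac{6w^2}k .
\end{equation}

The covariance of $z$ is at most $I/k$. If $\sigma$ has eigenpairs $(\nu_i,e_i)$, then $\E\norm{ze_i}_2^2\le d/k$ and $\norm{Az^\dagger}_1\le\sum_i\sqrt{\nu_i}\norm{ze_i}_2$. Since $\sigma_z-\sigma=(L_A(z)+Q_A(z))/(1+s)$ and $\norm{Q_A(z)}_1\le2s$, it follows that
\begin{equation}\label{eq:priorT}
 \E\,T(\sigma_z,\sigma)\le\sqrt{\frac dk}\,S(\sigma)+\frac{d^2}k .
\end{equation}

\subsection{Center the nonlinear terms}

Put $\beta=s/(1+s)$ and $\overline\sigma=\sigma+(\E\beta)\E Q_A(U)$. Then $\sigma_z=\overline\sigma+L_A(z)+\Delta$, where
\[
 \Delta=-\beta L_A(z)+\beta\bigl(Q_A(U)-\E Q_A(U)\bigr)+(\beta-\E\beta)\E Q_A(U).
\]
We bound the mean seminorm of each term.

The first is at most $\sqrt6\,d^2w/k^{3/2}$, by Cauchy--Schwarz,~\eqref{eq:radial}, and~\eqref{eq:priorlinear}. For the second, the conditional mean of $Q_A(G)-\E Q_A(G)$ given the direction $U$ of $G$ is $D(Q_A(U)-\E Q_A(U))$. Lemma~\ref{lem:quadratic} and $\E\beta\le D/k$ therefore give the bound $3dw_*/k$. For the third, $\beta$ is a $1$-Lipschitz function of $s$, so $\E|\beta-\E\beta|\le d/k$. Also, $\E Q_A(U)$ is a difference of two states and has seminorm at most $3w_*$ by~\eqref{eq:midpoint}. Altogether,
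\begin{equation}\label{eq:Delta}
 \E\hn\Delta\le\frac{3d^2w}{k^{3/2}}+\frac{6dw_*}k .
\end{equation}

\subsection{Remove an exceptional event}

\begin{proposition}[Restricted Bayes bound]\label{prop:bayes}
For every $n$-copy procedure and every event $\cE$ with $\Prb(\cE^c)\le\eta$,
\begin{equation}\label{eq:restricted}
 \E\bigl[\hn{\widehat\sigma-\sigma_z}\mathbf1_{\cE}\bigr]
 \ge\frac w{\sqrt{n+k}}-\frac w{\sqrt k}\Bigl(9\sqrt\eta+\frac{3d^2}k\Bigr)-\frac{6dw_*}k .
\end{equation}
The event may depend on both $z$ and the outcome.
\end{proposition}
\begin{proof}
Put $x=L_A(z)$ and $\widehat x=\widehat\sigma-\overline\sigma$. For $\lambda>0$, let $\widehat x_\lambda=\widehat x$ if $\hn{\widehat x}\le2\lambda$, and let $\widehat x_\lambda=0$ otherwise. We claim that
\[
 \hn{\widehat x_\lambda-x}\le\min\{\hn{\widehat x-x},3\lambda\}+\hn x\mathbf1\{\hn x>\lambda\}.
\]
In the first case, the left side equals $\hn{\widehat x-x}$ and is at most $2\lambda+\hn x$. In the second, it equals $\hn x$, and $\hn x\le\lambda$ forces $\hn{\widehat x-x}>\lambda$. This proves the claim.

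Apply~\eqref{eq:bayes} to $\widehat x_\lambda$ and use~\eqref{eq:priorlinear} to obtain
\[
 \frac w{\sqrt{n+k}}\le\E\bigl[\hn{\widehat x-x}\mathbf1_{\cE}\bigr]+3\lambda\eta+\frac{6w^2}{k\lambda}.
\]
The infimum over $\lambda$ of the last two terms is $2w\sqrt{18\eta/k}\le9w\sqrt{\eta/k}$. Since $\widehat x-x=\widehat\sigma-\sigma_z+\Delta$, the result follows from~\eqref{eq:Delta}.
\end{proof}

\subsection{Choose the parameters}\label{sec:complete}

Let $n\ge n_*$, take $\sigma=\sigma_0$ from Lemma~\ref{lem:ball}, and set $k=10^6n$. By~\eqref{eq:priorT} and Markov's inequality,
\begin{equation}\label{eq:outside}
 \Prb\{\sigma_z\notin\cB_R(\rho)\}\le\frac2R\left(\sqrt{\frac{2\Gamma}k}+\frac{d^2}k\right)<0.0029 .
\end{equation}
We also have $d^2/k\le10^{-6}R$ and $w_*\le\sqrt{2/R}\,w$. The last term in~\eqref{eq:restricted} is therefore at most $0.009\,w/\sqrt k$. Since $9\sqrt{0.003}<0.5$, every event with $\Prb(\cE^c)\le0.003$ satisfies
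\begin{equation}\label{eq:eventlower}
 \E\bigl[\hn{\widehat\sigma-\sigma_z}\mathbf1_{\cE}\bigr]\ge\frac{0.4\,w}{\sqrt k}\ge10^{-4}\frac W{\sqrt n}.
\end{equation}
For $\cE=\{\sigma_z\in\cB_R(\rho)\}$, the left side is at most the worst-case risk on the ball. This proves the lower bound in~\eqref{eq:main}.

\section{Upper bounds from the debiased purification estimator}\label{sec:upper}

We use the following description of the purification/Hayashi measurement~\cite[Sections 5.1 and 5.2]{Li}, which rests on~\cite{TWZ,Hayashi}. On input $\sigma^{\otimes n}$, there is a random $A$ with $AA^\dagger=\sigma$ such that, conditionally on $A$ and up to a phase, the outcome has the law of
\begin{equation}\label{eq:outcome}
 Y=\frac{\sqrt X\,A+G}{\sqrt\Theta},\qquad\Theta=X+\norm G_{\HS}^2 .
\end{equation}
Here $X$ is $\mathrm{Gamma}(n+1,1)$ and $G$ is an independent standard complex Gaussian on $A^\perp$.

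\begin{proposition}[Statewise bounds]\label{prop:upper}
For every state $\sigma$, every $n\ge1$, and every $p\ge1$,
\begin{align}
 \E_\sigma\hn{\widetilde\sigma-\sigma}&\le\frac{\sqrt{2(n+1)}\,w(\sigma)+3dw_*}n,\label{eq:upper1}\\
 [\widetilde\sigma-\sigma]_p&\le\frac Cn\Bigl[\sqrt{n+p}\,\bigl(w(\sigma)+\sqrt p\,v(\sigma)\bigr)+\sqrt{d^2+p}\,\bigl(w_*+\sqrt p\,v_*\bigr)\Bigr].\label{eq:upperp}
\end{align}
\end{proposition}
\begin{proof}
Condition on $A$. Expanding~\eqref{eq:outcome} gives
\begin{equation}\label{eq:expand}
 \Theta\,(YY^\dagger-\sigma)=\sqrt X\,L_A(G)+Q_A(G).
\end{equation}
The matrix $Y$ is a function of $X/\Theta$ and the direction of $G$. By beta--gamma independence, it is independent of $\Theta$. Moreover, $\E\Theta=n+d^2$ and $\E Q_A(G)=dI-d^2\sigma$. Taking conditional expectations in~\eqref{eq:expand} therefore yields the identity
\[
 n(\widetilde\sigma-\sigma)=\E\bigl[\sqrt X\,L_A(G)+Q_A(G)-\E Q_A(G)\,\big|\,Y\bigr].
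\]
Jensen's inequality and~\eqref{eq:linear} now give
\[
 n[\widetilde\sigma-\sigma]_p\le\sqrt2\,(\E X^{p/2})^{1/p}[Z_\sigma]_p+[Q_A(G)-\E Q_A(G)]_p .
\]
For $p=1$, Lemma~\ref{lem:quadratic} proves~\eqref{eq:upper1}. In general, the square root of a $\mathrm{Gamma}(\alpha,1)$ variable has $L^p$ norm at most $\sqrt{\alpha+p}$. Apply this to $X$ and $\norm G_{\HS}^2$, and use~\eqref{eq:gauss} and Lemma~\ref{lem:quadratic}, to obtain~\eqref{eq:upperp}. Neither bound depends on $A$.
\end{proof}

If $n\ge n_*\ge d^2/R$, then~\eqref{eq:upper1} and Lemma~\ref{lem:ball} give
\[
 \widetilde\cR_n\le\frac{2\bigl(w(\rho)+2\sqrt R\,w_*\bigr)+3\sqrt R\,w_*}{\sqrt n}\le\frac{7W}{\sqrt n}.
\]
If $n\ge n_\delta\ge(d^2+\ell)/R$, take $p=\ell>1$ in~\eqref{eq:upperp}. Lemma~\ref{lem:ball} gives $[\widetilde\sigma-\sigma]_\ell\le C(W+V\sqrt\ell)/\sqrt n$ on the whole ball. By Markov's inequality, the loss exceeds $e$ times this bound with probability at most $e^{-\ell}=\delta$. This proves both upper bounds in Theorem~\ref{thm:main}.

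\begin{remark}[The role of debiasing]
The estimator $YY^\dagger$ used in~\cite{Li} has mean $(n\sigma+dI)/(n+d^2)$. For a pure $\sigma$, the family $\cH=\{\sigma\}$, and $n=2d^2$, its bias is at least $1/6$, whereas the minimax risk is of order $1/d$. The affine correction in~\eqref{eq:estimator} is thus needed for general losses.
\end{remark}

\section{Confidence lower bound, copy complexity, and sharp constants}\label{sec:confidence}

\subsection{The confidence radius}

Let $n\ge n_\delta$, and suppose that a procedure has error at most $u$ with probability at least $1-\delta\ge2/3$ on the ball.

We first obtain the term in $W$. Run the procedure $200$ times. Select an output that is within $2u$ of more than half of the outputs, or an arbitrary output if there is none. By Hoeffding's inequality, the selected output has error at most $3u$ except with probability $e^{-200/18}<10^{-4}$. Apply Section~\ref{sec:complete} to this $200n$-copy procedure, and let $\cE$ be the event that $\sigma_z\in\cB_R(\rho)$ and the error is at most $3u$. Then~\eqref{eq:outside} and~\eqref{eq:eventlower} give
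\begin{equation}\label{eq:confW}
 3u\ge10^{-4}W/\sqrt{200n}.
\end{equation}

For the term in $V$, assume $V>0$. Lemma~\ref{lem:ball} supplies $\sigma_0\in\cB_{R/2}(\rho)$ and $H\in\cH$ with $\varsigma:=\sqrt{\Var_{\sigma_0}H}\ge V/(2\sqrt2)$. The matrices $A=\sqrt{\sigma_0}$ and $A'=(H-(\Tr\sigma_0H)I)A/\varsigma$ are orthonormal. Choose $\theta\in(0,\pi/4)$ with $\sin2\theta=\frac15\sqrt{\ell/n}\le R/5$. Let $\sigma_\pm$ be the states purified by $\cos\theta\,A\pm\sin\theta\,A'$. Then
\[
 T(\sigma_\pm,\sigma_0)\le\sin\theta\le R/2,\qquad
 \Tr H(\sigma_+-\sigma_-)=2\varsigma\sin2\theta .
\]
The squared overlap of their $n$-copy purifications is
\[
 F=\Bigl(1-\frac\ell{25n}\Bigr)^n\ge e^{-2\ell/25}>\delta^{1/10}\ge4\delta(1-\delta).
\]
The last inequality holds at $\delta=1/3$, and $\delta^{9/10}(1-\delta)$ is increasing on $(0,1/3]$. By the Helstrom bound, every test between $\sigma_\pm^{\otimes n}$ has average error at least $(1-\sqrt{1-F})/2>\delta$. If $u<\varsigma\sin2\theta$, the estimator would give a test with error at most $\delta$. Therefore
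\begin{equation}\label{eq:confV}
 u\ge\frac V{10\sqrt2}\sqrt{\frac\ell n}.
\end{equation}
Averaging the bounds on $u$ in~\eqref{eq:confW} and~\eqref{eq:confV} completes the proof of Theorem~\ref{thm:main}.

\subsection{Copy complexity}

Put $W_\delta=W+V\sqrt\ell$, let $c\le C$ be the constants in~\eqref{eq:mainconf}, and take $c_0=c/2$. If $n$ copies suffice at accuracy $\varepsilon$, then so do $n'=\max\{n,\lceil n_\delta\rceil\}$. The theorem gives
\[
 n'\ge c^2W_\delta^2/\varepsilon^2\ge4n_\delta>\lceil n_\delta\rceil,
\]
so $n=n'$. Conversely, $\lceil C^2W_\delta^2/\varepsilon^2\rceil\ge n_\delta$ copies suffice for $\widetilde\sigma$.

For $R=1$, we have $W\asymp w_*$, $V\asymp v_*$, and $n_\delta\le2d^2+\ell$. Also $w_*\le dv_*$, because $\hn{Z_\sigma}$ is a $v(\sigma)$-Lipschitz seminorm of at most $d^2$ standard Gaussians. Hence $W_\delta/\sqrt{n_\delta}\ge w_*/(2d)$. This proves Corollary~\ref{cor:copy}.

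\subsection{The asymptotic constants}

We prove Theorem~\ref{thm:asymptotic}. Fix $\sigma$ with $T(\sigma,\rho)<R$ and take $k=\kappa n$ in Proposition~\ref{prop:bayes}, where $\kappa>0$. By~\eqref{eq:priorT}, the prior mass outside the ball tends to zero. Hence $\liminf\sqrt n\,\cR_n\ge w(\sigma)/\sqrt{1+\kappa}$, and we may let $\kappa\downarrow0$. For an arbitrary $\sigma$ in the ball, apply this to $(1-\theta)\sigma+\theta\rho$ and let $\theta\downarrow0$, using~\eqref{eq:mixture}. This proves the lower bound $\overline w$.

Equation~\eqref{eq:upper1} gives $\limsup\sqrt n\,\widetilde\cR_n\le\sqrt2\,\overline w$. By~\eqref{eq:linear} and~\eqref{eq:expand}, $\sqrt n(\widetilde\sigma-\sigma)$ converges in law to $\sqrt2\,Z_\sigma$. Fatou's lemma at a maximizer of $w$ on the ball gives the reverse inequality.

For a single observable, measure it on each copy and average. The outcomes are bounded, so the Wasserstein form of the Berry--Esseen theorem applies uniformly in $\sigma$. It shows that $\sqrt n$ times the mean absolute error converges uniformly to $\sqrt{2\Var_\sigma H/\pi}=w(\sigma)$. Thus $\sqrt n\,\cR_n\to\overline w$.

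In the qubit example, $\cH$ consists of the matrices $\frac12(e^{i\alpha}e_1e_2^\dagger+e^{-i\alpha}e_2e_1^\dagger)$. Their variances are at most $1/4$, with equality at $\rho$, so $\overline w=w(\rho)$. Take $\sigma=A=\rho$ in~\eqref{eq:prior}. Then $L_A(z)_{21}=z_{21}$. Condition on the outcome and on the other coordinates of $z$. For any $x_0\in\bC$, the variable $\sqrt m\,z_{21}-x_0$ has density proportional to
\[
 P(x+x_0)\,|e^{-\overline{x_0}x}|^2\,e^{-|x|^2},
\]
where $P$ is a sum of squared moduli of polynomials. The factor multiplying $e^{-|x|^2}$ is subharmonic, so its circular means are nondecreasing in the radius. The modulus of this variable therefore dominates $|G_{21}|$ stochastically, and $\E|G_{21}|=\sqrt2\,w(\rho)$. Thus~\eqref{eq:bayes}, and with it the leading term of~\eqref{eq:restricted}, gains a factor $\sqrt2$. The limiting argument above gives $\sqrt n\,\cR_n\to\sqrt2\,\overline w$.\qed

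\section{A lower bound for a fixed measurement below the threshold}\label{sec:below}

We first find a state that a given measurement confuses with the maximally mixed state. We then place this pair inside the ball.

\begin{lemma}[An undetected alternative]\label{lem:blind}
Let $b\ge2$, $j\ge1$, and $\Xi=\sqrt j+j/b$. For every POVM on $(\bC^b)^{\otimes j}$ there is a state $\tau$ with
\[
 T(\tau,I/b)\ge c\min\bigl\{1,\sqrt{b/(j\Xi)}\bigr\}
\]
such that the outcome laws under $\tau^{\otimes j}$ and $(I/b)^{\otimes j}$ are within total variation $1/4$.
\end{lemma}
\begin{proof}
Let $K=\max\{b,\lceil C_1j\Xi\rceil\}$ for a large universal $C_1$. Draw $\tau=\Phi\Phi^\dagger/\norm\Phi_{\HS}^2$, where $\Phi$ is a standard complex Gaussian $b\times K$ matrix.

\emph{Indistinguishability.} Tensor powers commute with the Schur--Weyl projectors. We may therefore measure the partition $\lambda\vdash j$ first and append it to the outcome, which cannot decrease total variation. Let $\E_0$ and $\Prb_0$ refer to the outcome law under $I/b$. The likelihood ratio of an outcome is $\mathcal L=\Tr\omega(b\tau)^{\otimes j}$, where $\omega$ is its normalized effect, supported on the $\lambda$ component.

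The Haar moment formula and Jucys's identity~\cite{Jucys} show that $\E\tau^{\otimes2j}$ acts on the component $\nu\vdash2j$ as the scalar
\[
 \frac{\prod_{(r,r')\in\nu}(K+r'-r)}{bK(bK+1)\cdots(bK+2j-1)}\le b^{-2j}e^{2j\nu_1/K}.
\]
The product is over the boxes of $\nu$, and its factors are positive because $K\ge b$. Every weight of the unitary-group representation $\lambda$ has first coordinate at most $\lambda_1$. Hence $\omega\otimes\omega$ is supported on components with $\nu_1\le2\lambda_1$, and
\[
 \E_\tau\E_0\mathcal L^2\le\E_0e^{4j\lambda_1/K}.
\]
Under $I/b$, the variable $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of a uniform word in $\{1,\ldots,b\}^j$; see~\cite{OW}. For an integer $l\ge21\Xi$, a union bound gives
\[
 \Prb_0\{\lambda_1\ge l\}\le\binom jl\binom{l+b-1}{l}b^{-l}
 \le\Bigl[e^2\Bigl(\frac j{lb}+\frac j{l^2}\Bigr)\Bigr]^l\le e^{-l}.
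\]
Thus $\E_0e^{4j\lambda_1/K}\le e^{84/C_1}/(1-4/C_1)$. Choose $C_1$ so that this is at most $1+1/400$. With probability at least $0.99$ over $\tau$, the $\chi^2$ divergence $\E_0\mathcal L^2-1$ is then at most $1/4$. On this event the total variation is at most $1/4$.

\emph{Separation.} Split $\Phi$ into blocks $\Phi_1,\Phi_2$ with $b_1=\lfloor b/2\rfloor$ and $b_2=b-b_1$ rows, and put $M=\Phi_1\Phi_2^\dagger$. Wick's formula gives
\[
 \E\Tr MM^\dagger=b_1b_2K,\qquad
 \E\Tr(MM^\dagger)^2=b_1b_2K(bK+b_1b_2+1)\le2b_1b_2bK^2 .
\]
H\"older's inequality yields $\E\norm M_1\ge b_1b_2\sqrt{K/(2b)}$. The distance $T(\tau,I/b)$ is at least the trace norm of the off-diagonal block of $\tau$~\cite[Lemma 3.1]{Li}. Since $\tau$ is independent of $\norm\Phi_{\HS}$ and $b_1b_2\ge2b^2/9$,
\[
 \E\,T(\tau,I/b)\ge\frac{\E\norm M_1}{bK}\ge\frac17\sqrt{\frac bK}.
\]
On the other hand, $\E\Tr\tau^2=(b+K)/(bK+1)\le1/b+1/K$, so $\E\,T(\tau,I/b)^2\le b/(4K)$. By the Paley--Zygmund inequality, $T(\tau,I/b)\ge\frac1{14}\sqrt{b/K}$ with probability at least $1/49$. Since $1/49>0.01$, some $\tau$ has both properties.
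\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $\rho_1\ge\cdots\ge\rho_d$ be the eigenvalues of $\rho$, put $b=\lceil d/2\rceil\ge2$, and let $E$ be the span of the last $b$ eigenvectors. Since $\sqrt{\rho_i}\le S(\rho)/i$, the mass of $\rho$ on $E$ is at most $2S(\rho)^2/d\le2R$. Every projector $\Pi$ supported on $E$ therefore satisfies $\Tr\Pi\sigma\le3R$ on the ball. Its empirical frequency has expected error at most $\sqrt{3R/n}$.

For a state $\tau$ on $E$, put $\sigma(\tau)=(1-R)\rho+R\tau\in\cB_R(\rho)$. We use the dilution argument of~\cite[Section 2.3]{Li}. To prepare $\sigma(\tau)^{\otimes n}$, fill each position independently with $\tau$ with probability $R$ and with $\rho$ otherwise. By Markov's inequality, $j=\lceil8nR\rceil$ copies of $\tau$ suffice except with probability $1/8$. Declaring failure in the exceptional case turns the given POVM into a POVM on $j$ copies of $\tau$.

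Apply Lemma~\ref{lem:blind} to it. We have $j\le9nR\le36b^2$, so $\Xi\le7\sqrt j$, and the resulting state satisfies
\[
 T(\tau,I_E/b)\ge c\min\{1,\sqrt d\,(nR)^{-3/4}\}.
\]
The original outcome laws at $\sigma(\tau)$ and $\sigma(I_E/b)$ are within total variation $1/4+1/8<1/2$. Let $\Pi$ project onto the positive part of $\tau-I_E/b$. Its expectations in the two states differ by $R\,T(\tau,I_E/b)$. By Le Cam's two-point bound, every estimator has expected error at least one quarter of this difference at one of the two states. Writing $R=\sqrt{nR}\sqrt{R/n}$ gives the stated bound.
\end{proof}

\section{Conclusion and future work}

Above the sample size $\Gamma/R^2$ identified by Li, one measurement and one affine correction are minimax up to a universal constant for every seminorm. As $n\to\infty$ with the other parameters fixed, tailoring the measurement can improve on this estimator by the factor $\sqrt2$ and by no more. When the radius term dominates $\Gamma$, the same sample size marks the point below which tailoring gives unbounded gains, provided that $nR$ is large.

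Two questions are left open. On balls with $R\ll S(\rho)^2/d$, a universal measurement followed by loss-dependent shrinkage might remain optimal below $n_*$, even though the formula for the risk changes. Also, our converse uses convexity of the loss. It gives the confidence radius only up to constants, and we do not know the best asymptotic comparison factor for quantiles.

\section*{Declaration of AI use}
The arguments and the text of this paper were produced by an AI system. They have not been independently checked.

\end{document}
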